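# Order statistics of fermions beyond the harmonic trap: large deviations, and a Coulomb gas in energy space for single wells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground state of $N$ particles on a line, in any continuous confining potential, with Calogero–Sutherland interaction of index $\beta>0$ and $\hbar\sim 2/(\beta N)$. Free fermions are the case $\beta=2$. For $k/N\to c\in(0,1)$ we prove that the density of the $k$th particle at $x$, and the probability of exactly $k$ particles to the left of $x$, both equal $\exp(-\beta N^2\psi(c,x)+o(N^2))$, with $\psi$ independent of $\beta$. For single-well potentials, $\psi$ is the minimal energy of a two-component Coulomb gas on the energy axis. For free fermions the result extends to $c=0,1$, and in a single well it gives the left tail of the rightmost particle in closed form. For single wells with power-law turning points we determine the logarithmic singularity of $\psi$ at its minimum. Its amplitude has the random matrix value unless both turning points have order larger than two.

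*Introduction –* The positions of free fermions in a harmonic trap at zero temperature are distributed as GUE eigenvalues. Pérez Castillo [1] used this correspondence and the Coulomb gas method to compute the rate function $\psi(c,x)$ of the $k$th eigenvalue of the Gaussian $\beta$-ensembles. His function contains both tails of the extreme eigenvalue [2,3] and the law of the index [4], and it is quadratic with a logarithmic correction at its minimum.

That calculation rests on the product form of the joint density. So do the rigorous large deviation theory [5], its refinements [6], and later work on counts and ordered eigenvalues [7,8]. The product form is available only for special traps. For free fermions in a general smooth trap, Deleporte and Lambert [9] proved a law of large numbers with an error bound of speed $N$, local universality and, under further hypotheses, a central limit theorem. They asked for a large deviation principle and for the dependence of its rate function on the potential. Number variances were computed in [10]. Large deviations of quantum fluids are predicted by Abanov's hydrodynamic instanton method [11]. The corresponding action is known rigorously for Dyson Brownian motion on a finite time interval when $\beta\ge1$ [12].

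Here we prove the large deviation law of [1] for every trap and every $\beta>0$ when $0<c<1$, and we compute its rate function for every single well. To our knowledge both results are new even for free fermions. The computation is possible because a Coulomb gas survives in energy space: its charges are the particle and hole excitations of the trap cut in two at $x$. This uses the Cauchy determinant familiar from the orthogonality catastrophe [13], and leads to a constrained equilibrium problem of the type studied in [14].

*Setting and summary of results –* A *trap* is a continuous function $V:\mathbb R\to[0,\infty)$ tending to infinity at $\pm\infty$. Fix $\beta>0$ and let $\hbar=\hbar_N$ satisfy $\beta N\hbar\to2$. The Hamiltonian is
$$
\sum_i\Big(-\frac{\hbar^2}{2}\partial_i^2+V(\lambda_i)\Big)+\sum_{i<j}\frac{\hbar^2\beta(\beta-2)}{4(\lambda_i-\lambda_j)^2}. \tag{1}
$$
To define it for all $\beta$, write wave functions on $\Omega=\{\lambda_1<\dots<\lambda_N\}$ as $f\prod_{i<j}(\lambda_j-\lambda_i)^{\beta/2}$. The energy becomes
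$$
Q(f)=\int_\Omega\Big(\frac{\hbar^2}{2}|\nabla f|^2+\sum_iV(\lambda_i)f^2\Big)dm,\qquad dm=\prod_{i<j}(\lambda_j-\lambda_i)^\beta d\lambda . \tag{2}
$$
Its domain $\mathcal D$ is the form closure of the restrictions of $C_c^\infty(\mathbb R^N)$, and $\|\cdot\|$ is the norm of $L^2(m)$. Let $\Phi>0$ be the normalized ground state and $\mathcal P=\Phi^2m$. Let $N_x$ be the number of particles to the left of $x$.

For $\beta=2$, $\mathcal P$ is the law of $N$ free fermions. For $V(y)=y^2/2$ and $\hbar=2/(\beta N)$, it is exactly the Gaussian $\beta$-ensemble of [1].

The semiclassical level counts on the two sides of $x$ are
$$
n_\pm(E)=\frac1\pi\int_{\pm(y-x)>0}\sqrt{2(E-V(y))_+}\,dy,\qquad n=n_-+n_+ . \tag{3}
$$
The Fermi energy $\mu$ solves $n(\mu)=1$. The typical density is $\rho_\star=\pi^{-1}\sqrt{2(\mu-V)_+}$, with distribution function $c^\star(x)=n_-(\mu)$.

We identify a probability measure with its quantile function $X$, a nondecreasing function on $(0,1)$. The metric $\mathrm d(X,Y)=\int\min(1,|X-Y|)$ gives the topology of weak convergence. The empirical measure is $X_\lambda(s)=\lambda_{\lceil Ns\rceil}$, and $X^\star$ corresponds to $\rho_\star$. Put
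$$
K(X)=\frac{\pi^2}{6}\int_0^1\frac{ds}{X'(s)^2},\qquad \mathcal E(X)=K(X)+\int_0^1V(X)\,ds ,
$$
where $X'$ is the almost everywhere derivative. Thus $K=\frac{\pi^2}{6}\int\rho^3$ if the measure has a density $\rho$, and $K=\infty$ otherwise. The excess energy
$$
W(X)=\mathcal E(X)-\mathcal E(X^\star)=\int\Big[\frac{\pi^2}{6}(\rho-\rho_\star)^2(\rho+2\rho_\star)+(V-\mu)_+\rho\Big]dy \tag{4}
$$
has compact sublevel sets and vanishes only at $X^\star$. Define
$$
I(X)=\inf\int_0^\infty\Big(\frac12\|\dot X_t\|_2^2+W(X_t)\Big)dt . \tag{5}
$$
The infimum is over paths of quantile functions with $X_0=X$ such that $t\mapsto X_t-X$ is locally $H^1$ with values in $L^2(0,1)$. We call the integral the *action* of the path. With $X(0-)=-\infty$ and $X(1+)=\infty$, set
$$
\psi(c,x)=\inf\{I(X):X(c-)\le x\le X(c+)\}. \tag{6}
$$

**Theorem 1.** *For every trap and every $\beta>0$, $X_\lambda$ satisfies a large deviation principle with speed $\beta N^2$ and good rate function $I$. Each $\lambda_k$ has a continuous density $\mathsf p_k$. If $1\le k\le N$, $k/N\to c\in(0,1)$ and $x_N\to x$, then*
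$$
\lim_{N\to\infty}\frac{\ln \mathsf p_k(x_N)}{\beta N^2}=\lim_{N\to\infty}\frac{\ln\mathcal P[N_{x_N}=k]}{\beta N^2}=-\psi(c,x). \tag{7}
$$
*If $\beta=2$, or if $V(y)=y^2/2$, then (7) also holds for $c=0,1$.*

A trap is a *single well* if it decreases strictly up to a point $y_0$ and then increases strictly. Its turning points $x_-<x_+$ solve $V(x_\pm)=\mu$. Put
$$
S(E)=\Big|\int_{y_0}^x\sqrt{2(V(y)-E)_+}\,dy\Big|,\qquad \Sigma(\sigma)=-\iint\ln|E-E'|\,d\sigma(E)\,d\sigma(E'). \tag{8}
$$
The tunnelling exponent $S$ vanishes for $E\ge V(x)$. The energy $\Sigma$ is nonnegative on signed measures of total mass zero.

**Theorem 2.** *Let $V$ be a single well, $c\in[0,1]$, $x\in\mathbb R$ and $\delta=c-c^\star(x)$. Then*
$$
\psi(c,x)=\inf_{p,q}\Big[\frac12\Sigma(p-q)+\int S\,d(p+q)\Big]. \tag{9}
$$
*Here $p,q$ are compactly supported positive measures of mass $|\delta|$. For $\delta\ge0$ they satisfy $p\le 1_{E\ge\mu}\,dn_-$ and $q\le 1_{E\le\mu}\,dn_+$. For $\delta<0$ the roles of $n_-$ and $n_+$ are exchanged.*

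*For $c=1$ and $x<x_+$ the result is $\psi(1,x)=\int_x^{x_+}\Pi(y)\,dy$, where*
$$
\Pi(x)=\max_{\Lambda\ge\mu}\Big[\int_0^\mu\sqrt{2(\Lambda-E)}\,dn(E)-\frac12\int_{-\infty}^x(\Lambda-V(y))_+\,dy\Big]. \tag{10}
$$

For $V=y^2/2$ the maximum is at $\Lambda=(2\sqrt{x^2+6}-x)^2/18$, and one finds $\psi(1,0)=\frac14\ln3$, the value of Dean and Majumdar [2].

*Asymptotics –* Theorem 2 determines how $\psi$ vanishes in the bulk, outside the gas, and at its edge.

**Corollary 3.** *Let $V$ be a single well.*

*(a) Suppose $|V(y)-\mu|\asymp|y-x_\pm|^{r_\pm}$ near $x_\pm$, with $r_\pm>0$. Put $\alpha_\pm=\min(1,\frac12+\frac1{r_\pm})$ and $\alpha=\max(\alpha_-,\alpha_+)$. Then, locally uniformly in $x\in(x_-,x_+)$,*
$$
\psi(c^\star(x)+\delta,x)\sim\alpha\,\frac{\pi^2}{2}\,\frac{\delta^2}{\ln(1/|\delta|)}\qquad(\delta\to0). \tag{11}
$$

*(b) For $x>x_+$,*
$$
\psi(1-\delta,x)\sim\delta\int_{x_+}^x\sqrt{2(V-\mu)}\,dy\qquad(\delta\downarrow0). \tag{12}
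$$

*(c) As $x\uparrow x_+$,*
$$
\psi(1,x)=\frac12\int_x^{x_+}(y-x)(\mu-V(y))\,dy+O\big((x_+-x)^4\big). \tag{13}
$$

If $V'(x_+)$ exists and is positive, (13) gives $\psi(1,x)\sim V'(x_+)(x_+-x)^3/12$. The third-order transition of random matrix theory [15] therefore persists in such wells.

In (11), $\alpha=1$ exactly when $\min(r_-,r_+)\le2$. Two flat turning points thus lower the cost of a deviation deep in the bulk. For the harmonic trap, (11) agrees with the expansion printed in [1] in the $c$ direction. In the $x$ direction it is larger by a factor of two, and it matches the Gaussian variance quoted there.

*Proof.* (a) For small $|e|$ and some $C$,
$$
n_\pm'(\mu+e)\ge C^{-1}|e|^{\alpha_\pm-1},\qquad |n_\pm(\mu+e)-n_\pm(\mu)|\le C|e|^{\alpha_\pm}\ln(1/|e|).
$$
For the first bound, differentiate (3). Points near $x$ contribute a constant, and points with $2|e|\le\mu-V\le C|e|$ contribute a multiple of $|e|^{1/r_\pm-1/2}$. For the second, the integrand in (3) changes by at most $C|e|(|V-\mu|+|e|)^{-1/2}$.

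Fix a small $e_0<\mu-V(x)$, and put $e_1=|\delta|^{1/\alpha}$ and $\ell=\ln(e_0/e_1)$. Let $p$ have density $|\delta|/(\ell e)$ at $\mu+e$ for $e_1\le e\le e_0$, and let $q$ be its reflection about $\mu$. This pair is admissible for small $\delta$, and $S=0$ on its support. Hence
$$
\psi\le\frac{\delta^2}{\ell}\int_0^\infty\ln\Big|\frac{1+t}{1-t}\Big|\frac{dt}{t}=\frac{\pi^2\delta^2}{2\ell}.
$$

Conversely, let $e_2=|\delta|^{1/\alpha+\eta}$ with $\eta>0$. In any admissible pair, the measure whose constraint has exponent $\alpha$ puts mass $o(|\delta|)$ within distance $e_2$ of $\mu$. Take $z_0=\mu$ if that measure is $q$, and $z_0=\mu+e_2$ otherwise. On $\mathbb C$ let
$$
f(z)=\pi^{-1}|\arg(z-z_0)|\,\min(1,|z-z_0|/e_2)\,\chi(z),
$$
where $\chi$ is a fixed cutoff equal to one on $|z|\le\mu+1$. Then $\int f\,d(q-p)\sim|\delta|$ and $\int|\nabla f|^2=\frac2\pi\ln(1/e_2)+O(1)$. Green's formula and Cauchy–Schwarz give $(\int f\,d\sigma)^2\le\frac1{2\pi}\Sigma(\sigma)\int|\nabla f|^2$ for $\sigma=q-p$. Letting $\delta\to0$ and then $\eta\to0$ proves (11).

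(b) Here $S=0$ on the support of $p$, and $S\ge S(\mu)$ on that of $q$. So $\psi\ge\delta S(\mu)$. Multiples of a fixed pair with $q$ supported in $[\mu-\eta,\mu]$ give $\psi\le\delta S(\mu-\eta)+C_\eta\delta^2$.

(c) For $v<\Lambda$ let $\theta_v$ be the measure $dE/(\pi\sqrt{2(E-v)})$ on $(v,\Lambda)$, and let $\theta_v=0$ otherwise. For $v<\Lambda$,
$$
\int\frac{d\theta_v}{\sqrt{2(\Lambda-E)}}=\frac12,\qquad\int\sqrt{2(\Lambda-E)}\,d\theta_v=\frac{\Lambda-v}{2}. \tag{14}
$$
Write $\nu=1_{E\le\mu}\,dn$. The bracket in (10) is concave in $\Lambda$, with derivative $w-L/2$, where
$$
w(\Lambda)=\int\frac{d\nu}{\sqrt{2(\Lambda-E)}},\qquad L(\Lambda)=|\{y<x:V(y)<\Lambda\}|. \tag{15}
$$
By (14), $w(\mu)=(x_+-x_-)/2$, and at $\Lambda=\mu$ the bracket equals $\frac12\int_x^{x_+}(\mu-V)$. The density of $\nu$ is bounded below near $\mu$, so $w-L/2\le(x_+-x)/2-C^{-1}\sqrt{\Lambda-\mu}$ for $\Lambda$ near $\mu$. Maximizing therefore gains only $O((x_+-x)^3)$. Integration gives (13). ∎

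*Derivation –* Steps 1–6 prove Theorem 1. Since $\psi$ does not depend on $\beta$, it can then be computed at $\beta=2$, which is done in Steps 7–10.

**1. The ground state.** On the intersection of $\Omega$ with a cube, $m$ is log-concave. It therefore satisfies a Poincaré inequality with constant at most a universal multiple of the squared diameter [16]. Using small cubes and $V\to\infty$, we see that $\mathcal D$ embeds compactly in $L^2(m)$, so a minimizer exists. By interior regularity and Harnack's inequality, the modulus of any minimizer is positive and $C^1$ in $\Omega$. Hence $\Phi$ is unique. Put $Q_0=Q(\Phi)$.

For bounded Lipschitz $\chi$ and for $f\in\mathcal D$,
$$
Q(\chi\Phi)=Q_0\|\chi\Phi\|^2+\frac{\hbar^2}{2}\|\Phi\nabla\chi\|^2, \tag{16}
$$
$$
\frac{\hbar^2}{2}\|\nabla f-f\nabla\ln\Phi\|^2\le Q(f)-Q_0\|f\|^2 . \tag{17}
$$
For (16), test the eigenvalue equation against $\chi^2\Phi$. For (17), test it against $f^2/(\Phi+\epsilon)$ with $f\in C_c^\infty$, and use Fatou's lemma and density.

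Let $\phi$ and $\phi'$ be bounded and continuous, and put $D\phi(y,y')=(\phi(y)-\phi(y'))/(y-y')$. The density of $m$ vanishes on $\partial\Omega$, so integration by parts gives
$$
-2\int f\sum_i\phi(\lambda_i)\partial_if\,dm=\int f^2\Big[\sum_i\phi'(\lambda_i)+\beta\sum_{i<j}D\phi(\lambda_i,\lambda_j)\Big]dm. \tag{18}
$$

**2. The energy.** If $X$ corresponds to the measure $\varrho$, let $\Gamma_\phi(X)=\frac12\iint D\phi\,d\varrho\,d\varrho-\frac12\int\phi^2d\varrho$. This is bounded and continuous in $X$. By (18),
$$
\frac1{2N}\sum_i\|\hbar\partial_if+\phi(\lambda_i)f\|^2=\frac{\hbar^2}{2N}\|\nabla f\|^2-\int\Gamma_\phi(X_\lambda)f^2dm+o(1)\|f\|^2. \tag{19}
$$

We claim that $K=\sup_\phi\Gamma_\phi$. This is the known variational formula for free Fisher information [17], and we recall its proof. If $\varrho$ has density $\rho\in L^3$, let $\xi(y)=\mathrm{p.v.}\int\rho(y')dy'/(y-y')$. The classical identity $\int\xi^2\rho=\frac{\pi^2}{3}\int\rho^3$ gives
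$$
K-\Gamma_\phi=\frac12\int(\phi-\xi)^2\rho . \tag{20}
$$
Conversely, if the supremum is finite, then $\frac12\iint D\phi\,d\varrho\,d\varrho=\int\phi\xi\,d\varrho$ for some $\xi\in L^2(\varrho)$. Let $P_\epsilon$ be the Poisson kernel, $\rho_\epsilon=P_\epsilon*\varrho$, and $\xi_\epsilon$ the principal value transform of $\rho_\epsilon$. Taking $\phi(y)=\operatorname{Im}(z-y)^{-1}$ with $\operatorname{Im}z=\epsilon$ gives $\xi_\epsilon\rho_\epsilon=P_\epsilon*(\xi\varrho)$. By Cauchy–Schwarz, $\frac{\pi^2}{3}\int\rho_\epsilon^3=\int\xi_\epsilon^2\rho_\epsilon\le\int\xi^2d\varrho$. So $\varrho$ has a density in $L^3$, and the claim follows.

**Lemma 4.** *(i) If $\|f_N\|=1$ and $Q(f_N)=O(N)$, the laws of $X_\lambda$ under $f_N^2m$ are tight. Along a subsequence where they converge to the law of $X$, we have $\liminf Q(f_N)/N\ge\mathbb E\,\mathcal E(X)$.*

*(ii) Under $\mathcal P$, $X_\lambda\to X^\star$ in probability. The gradient and potential parts of $Q_0/N$ converge to $K(X^\star)$ and $\int V(X^\star)$.*

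*Proof.* (i) Tightness and the lower bound on the potential part hold because $\int V(X)$ has compact sublevel sets. By cutoff and smoothing, $K=\sup_l\Gamma_{\phi_l}$ for a sequence $\phi_0=0,\phi_1,\dots$ in $C_c^\infty$. For $l\le M$ define $\chi_l>0$ by $\chi_l^2\propto\exp(t\Gamma_{\phi_l}(X_\lambda))$ and $\sum_l\chi_l^2=1$. Then $|\nabla\chi_l|^2=O(1/N)$, so
$$
\|\nabla f_N\|^2=\sum_l\|\nabla(\chi_lf_N)\|^2+O(1/N).
$$
Apply (19) to $\chi_lf_N$ and $\phi_l$, and sum over $l$. Letting $N$, $t$ and $M$ tend to infinity in this order bounds the gradient part below by $\mathbb EK(X)$.

(ii) By the two separate bounds just proved, it suffices to show $\limsup Q_0/N\le\mathcal E(X^\star)$. Take a smooth probability density $\rho$ supported in $(-R,R)$, with $R>1$, and let $U_0=\ln|\cdot|*\rho$. Choose a smooth $U\ge U_0$ that equals $U_0$ on $[-R,R]$ and $M+y^2$ for $|y|\ge R+1$. Normalize $f_0\propto\exp(-\frac{\beta N}{2}\sum_iU(\lambda_i))$. Under $f_0^2m$ the empirical measure converges to the equilibrium measure of $U$ [5], which is $\rho$.

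For all real $y,y'$,
$$
\ln|y-y'|\le C+\ln(1+|y|)+\int_{-1/2}^{1/2}\ln|t-y'|\,dt .
$$
By Jensen's inequality, the density of one unordered particle given the others is therefore at most
$$
\exp\big(\beta N[C+\ln(1+|y|)-U(y)]\big), \tag{21}
$$
with $C$ independent of $M$. For large $M$, all particles thus lie in $[-R-1,R+1]$ with probability tending to one.

Let $f=f_0\prod_i\chi(\lambda_i)$, where $\chi$ is a cutoff equal to one on that interval. Then $\|f\|\to1$ and $\hbar\partial_if=-(1+o(1))U'(\lambda_i)f+O(\hbar)f_0$. Hence
$$
Q(f)/N\to\int\big(\tfrac12U_0'^2+V\big)\rho=\int\big(\tfrac{\pi^2}{6}\rho^3+V\rho\big).
$$
Finally take for $\rho$ mollifications of $\rho_\star$. ∎

Let $\xi_\star$ be the principal value transform of $\rho_\star$. Lemma 4, (19) and (20) give
$$
\frac1N\sum_i\|\hbar\partial_i\Phi+\phi(\lambda_i)\Phi\|^2\to\int(\phi-\xi_\star)^2\rho_\star . \tag{22}
$$

**3. The upper bound.** We use Agmon's exponential weights [18]. The bounded Lipschitz functions
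$$
W_l(X)=\inf_Y\big[\min(l,W(Y))+l\,\mathrm d(X,Y)\big]
$$
increase to $W$. Let $B_l$ be the open ball of radius $1/l$ around $X^\star$. Let $I_l(X)$ be the infimum of $\int(\frac12\|\dot X_t\|_2^2+W_l(X_t))dt$ over paths of any finite duration from $X$ to $B_l$, truncated at $l$. Then $I_l=0$ on $B_l$. Also $I_l\le I$, because every path of finite action enters $B_l$.

Prefixing a straight segment of optimal duration shows that $\lambda\mapsto I_l(X_\lambda)$ is Lipschitz, with $|\nabla I_l|^2\le2W_l/N$. For $0<\kappa<1$ put $\chi=\exp(\kappa NI_l/\hbar)$ and $f=\chi\Phi/\|\chi\Phi\|$. By (16),
$$
Q(f)\le Q_0+\kappa^2N\int W_l(X_\lambda)f^2dm .
$$
By Lemma 4, every limit law under $f^2m$ satisfies $\mathbb EW\le\kappa^2\mathbb EW_l$. Since $W_l\le\min(l,W)$, that law is concentrated at $X^\star$. So $(f^2m)(X_\lambda\in B_l)\to1$, which forces $\|\chi\Phi\|\to1$. As $2N/\hbar\sim\beta N^2$, Markov's inequality and $\kappa\uparrow1$ give, for closed $F$,
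$$
\limsup\,(\beta N^2)^{-1}\ln\mathcal P[X_\lambda\in F]\le-\inf_FI_l .
$$

The upper bound with rate $I$, and the goodness of $I$, now follow from this claim: *if $\limsup_l I_l(X^l)\le M<\infty$, then a subsequence of $X^l$ converges to some $X$ with $I(X)\le M$.*

To prove it, take nearly optimal paths $X^l_t$ and keep them constant after their final times. They are uniformly $\frac12$-Hölder in $L^2$. At some time $t\le1$, either $X^l_t\in B_l$ or $W_l(X^l_t)\le M+1$. In both cases $X^l_t$ lies within $O(1/l)$ of the compact set $\{W\le M+2\}$.

Perturbations bounded in $L^2$ preserve tightness, so Arzelà–Ascoli gives a locally uniform limit $X_t$. The kinetic integral is lower semicontinuous, by weak compactness in $H^1$. For fixed $j\le l$ we have $W_j\le W_l$ everywhere and $W_j\le j/l$ on $B_l$. Hence $\int_0^{t_1}(\frac12\|\dot X_t\|_2^2+W_j(X_t))dt\le M$ for all $j$ and $t_1$. Monotone convergence proves the claim.

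**4. Transporting the ground state.** Let $\mathcal T$ be the convex set of smooth maps $T:\mathbb R\to\mathbb R$ with $T'>0$ that equal the identity outside a compact set. They act on $\Omega$ coordinatewise. The image of $\mathcal P$ under $T$ is $f_T^2m$, where $f_T\in\mathcal D$ is given by
$$
f_T(T\lambda)=\Phi(\lambda)e^{-J_T(\lambda)/2},\qquad J_T=\sum_i\ln T'(\lambda_i)+\beta\sum_{i<j}\ln DT(\lambda_i,\lambda_j).
$$
We claim that
$$
(Q(f_T)-Q_0)/N\to W(T\circ X^\star). \tag{23}
$$
The potential part converges by Lemma 4, since $V\circ T-V$ is bounded and continuous. The gradient part is
$$
\frac1{2N}\sum_i\big\|T'(\lambda_i)^{-1}\big(\hbar\partial_i\Phi-\tfrac\hbar2\Phi\,\partial_iJ_T\big)\big\|^2 .
$$
The kernel $\partial_y\ln DT(y,y')$ is bounded and Lipschitz. So $\frac\hbar2\partial_iJ_T-u(\lambda_i)\to0$ in probability, boundedly and uniformly in $i$, where
$$
u(y)=\int\Big[\frac{T'(y)}{T(y)-T(y')}-\frac1{y-y'}\Big]\rho_\star(y')\,dy' .
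$$
Use (22) and let $\phi\to\xi_\star$ in $L^2(\rho_\star)$. The gradient part then tends to $\frac12\int(\xi_\star+u)^2T'^{-2}\rho_\star$. Now $(\xi_\star+u)/T'$ is the principal value transform of the transported density, evaluated at $T(y)$. So this limit is $K(T\circ X^\star)$, proving (23). The same formulas bound $Q(f_T)/N$ uniformly along the families of maps used below.

Let $T_t$, $0\le t\le t_1$, be a polygonal path in $\mathcal T$ ending at the identity, and put $f_t=f_{T_t}$. We differentiate relative entropy along the path, in the manner of Otto and Villani [19]. The entropy of $f_t^2m$ relative to $\mathcal P$ is
$$
\mathcal H_t=\mathbb E_{\mathcal P}\big[2\ln\Phi(\lambda)-J_{T_t}(\lambda)-2\ln\Phi(T_t\lambda)\big],\qquad \mathcal H_{t_1}=0 .
$$
With $\phi=\dot T_t\circ T_t^{-1}$, the derivative of $J_{T_t}$ is the bracket in (18) evaluated at $T_t\lambda$. Therefore
$$
\dot{\mathcal H}_t=2\int f_t\sum_i\phi(\lambda_i)\,(\partial_if_t-f_t\partial_i\ln\Phi)\,dm .
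$$
Fubini's theorem justifies this computation, because (17) bounds $\|f_t\nabla\ln\Phi\|$ uniformly in $t$. By (17) and Cauchy–Schwarz,
$$
|\dot{\mathcal H}_t|\le\frac2\hbar\Big[\frac12\mathbb E_{\mathcal P}\sum_i\dot T_t(\lambda_i)^2+Q(f_t)-Q_0\Big].
$$
Integrating and using (23), we obtain
$$
\limsup\frac{\mathcal H_0}{\beta N^2}\le\int_0^{t_1}\Big(\frac12\|\dot T_t\circ X^\star\|_2^2+W(T_t\circ X^\star)\Big)dt. \tag{24}
$$

**5. The lower bound.**

**Lemma 5.** *Let $I(X)<\infty$, $c\in[0,1]$, $X(c-)\le x\le X(c+)$ and $\varepsilon>0$. Let $(-R,R)$ contain the support of $\rho_\star$. There is $C$ such that, for every $\eta>0$, some polygonal path as above makes the right side of (24) less than $I(X)+\varepsilon$, and its initial map $T$ satisfies*

- *$\mathrm d(T\circ X^\star,X)<\varepsilon$ and $K(T\circ X^\star)+\sup|T\circ X^\star|\le C$;*
- *$|T(y)-x|<\eta$ whenever $|y|\le R$ and $c^\star(y)=c$.*

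*Proof.* Take a path $X_t$ from $X$ with action less than $I(X)+\varepsilon/2$. Since $W(X_t)$ is integrable, there are $t_l\to\infty$ and $\epsilon_l>0$ with $\epsilon_lt_l\to0$ and $W(X_{t_l})=o(\epsilon_l)$.

First let $0<c<1$, and let $j$ be a smooth probability density supported in $(-1,1)$. For $0<r\le\epsilon_l^2$ and $s\in[0,1]$ set
$$
Y_t(s)=\int X_t\big(c+(1-\epsilon_l)(s-c)+r(u+u_0)\big)j(u)\,du+r(s-c).
$$
By the intermediate value theorem we can choose $u_0\in[-1,1]$ with $Y_0(c)=x$. The integral only uses arguments at distance of order at least $\epsilon_l$ from $0$ and $1$. There $X_t$ is bounded, uniformly for $t\le t_l$. Jensen's inequality gives
$$
\|\dot Y_t\|_2^2\le(1-\epsilon_l)^{-1}\|\dot X_t\|_2^2,\qquad K(Y_t)\le(1-\epsilon_l)^{-3}K(X_t).
$$
Smoothing a bounded monotone function changes it by $O(r)$ in $L^1$. So for $r$ small enough, $\int V(Y_t)\le(1-\epsilon_l)^{-1}\int V(X_t)+\epsilon_l$ for all $t\le t_l$. The action of $Y$ on $[0,t_l]$ thus exceeds that of the original path by at most $O(\epsilon_lt_l)=o(1)$. Also $Y_0\to X$.

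By (4), $V(X_{t_l})\ge\mu+1$ only on a set of measure $o(\epsilon_l)$. Hence $Y_{t_l}$ is bounded uniformly in $l$. It converges to $X^\star$, and $K(Y_{t_l})\to K(X^\star)$. Since $K$ is convex, the segment from $Y_{t_l}$ to $X^\star$, run in unit time, has action $o(1)$.

For $c=1$, contract about $1/2$ instead of $c$ inside the integral, and take $u_0=0$. Then $Y_0(1)\le x$. Add $(x-Y_0(1))s^M$ to every $Y_t$, with $M$ large. This term is bounded, nondecreasing and small in $L^1$, so the estimates persist. The case $c=0$ is symmetric.

Now fix a large $l$. Note that $K(Y_0)<\infty$, because $Y_0'\ge r$. For small $\gamma>0$ set
$$
T_t=\chi\cdot(Y_t\circ F)+\vartheta .
$$
Here $F$ is a smooth distribution function close to $c^\star$ in $C^1$. The map $\vartheta\in\mathcal T$ satisfies $\vartheta'\ge\gamma$ and equals $\gamma y$ on $[-R,R]$. The cutoff $\chi$ equals one on $[-R,R]$ and varies so slowly that $T_t'>0$.

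For $F=c^\star$ we would have $T_t\circ X^\star=Y_t+\gamma X^\star$, whose $K$ is at most $K(Y_t)$. Moreover $K(T\circ X^\star)=\frac{\pi^2}{6}\int\rho_\star^3/T'^2$ is continuous in $T\in C^1[-R,R]$ when $T'\ge\gamma$, and $t\mapsto Y_t$ is $H^1$ with values in $C^2[0,1]$. So we may choose $\gamma$, then $F$, then a polygonal interpolation in time, with arbitrarily small errors. Appending the segment from $T_{t_l}$ to the identity completes the construction. ∎

Put $\tilde{\mathcal P}=f_T^2m$. For any event $G$, the entropy inequality reads
$$
\ln\mathcal P(G)\ge-(\mathcal H_0+\ln2)/\tilde{\mathcal P}(G). \tag{25}
$$
Under $\tilde{\mathcal P}$, $X_\lambda\to T\circ X^\star$. Taking $c=1/2$, $x=X(1/2)$ and $G=\{\mathrm d(X_\lambda,X)<\varepsilon\}$ proves the large deviation lower bound.

**6. The local statements.** The measure $m$ is invariant under a common translation of all particles. Differentiating along this translation shows that, for $f\in\mathcal D$, the $\lambda_k$-marginal of $f^2m$ has a density in $W^{1,1}$, bounded by $2\sqrt N\|f\|\|\nabla f\|$. In particular $\mathsf p_k$ is continuous. Taking $f=\chi(\lambda_k)\Phi$, with $\chi$ a cutoff around $x$, and using (16), we get
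$$
\mathsf p_k(x_N)\le C_\eta N^2\,\mathcal P[|\lambda_k-x|\le\eta].
$$
For large $N$, each of the events $|\lambda_k-x|\le\eta$ and $N_{x_N}=k$ puts $X_\lambda$ in the closed set
$$
\{X\le x+\eta\text{ on }(0,c-\eta),\quad X\ge x-\eta\text{ on }(c+\eta,1)\}.
$$
As $\eta\downarrow0$ these sets decrease to the set in (6). Since $I$ is good, both upper bounds in (7) follow.

For the lower bounds we need $R$ with $\mathcal P[|\lambda_k|\le R]\to1$. For $0<c<1$ this follows from Lemma 4, and for the harmonic trap from (21) with $U=y^2/2$. For $\beta=2$, the $N$ occupied one-particle energies are bounded, by min–max. The one-particle version of (16) then shows that each orbital has mass $O(\hbar^2)$ outside a fixed interval, which suffices.

Apply Lemma 5 to any $X$ in (6) with $I(X)<\infty$, and to $\eta<1/4$. Since $c^\star(\lambda_k)\to c$ under $\mathcal P$, we have $\tilde{\mathcal P}[|\lambda_k-x|<\eta]\to1$.

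Let $\Theta_u\in\mathcal T$ be the flow of a fixed smooth, compactly supported vector field equal to one on $[x-1,x+1]$. Put
$$
\Xi(\lambda)=\int_{-2\eta}^{2\eta}|\partial_u\ln\Phi(\Theta_u\lambda)|\,du .
$$
By (17), $\|f\nabla\ln\Phi\|\le2\sqrt{2Q(f)}/\hbar$. Applying this to $f_{\Theta_u\circ T}$ and using (23) gives $\tilde{\mathbb E}\,\Xi\le C\eta N^2$ for large $N$. By Lemma 5, $C$ does not depend on $\eta$.

For $k<N$, integration by parts along $\sum_{i>k}\partial_i$ gives
$$
\beta\,\tilde{\mathbb E}(\lambda_{k+1}-\lambda_k)^{-1}\le2\sqrt N\|\nabla f_T\|\le CN^2 .
$$
Set $\lambda_{N+1}=\infty$. By Markov's inequality the event
$$
G=\{|\lambda_k-x|<\eta,\quad \Xi\le C\sqrt\eta N^2,\quad \lambda_{k+1}-\lambda_k\ge N^{-3}\}
$$
has $\tilde{\mathcal P}(G)\ge1-\sqrt\eta-o(1)$.

We have $|J_{\Theta_u}|\le C|u|N^2$. A change of variables therefore gives $\mathcal P(B)\ge e^{-C\sqrt\eta N^2}\mathcal P(G\cap\Theta_u^{-1}B)$ for every event $B$ and $|u|\le2\eta$. Take $B=\{x_N-s<\lambda_k<x_N<\lambda_{k+1}\}$ with $0<s\le N^{-3}$. For each $\lambda\in G$, $\Theta_u\lambda\in B$ for an interval of $u$ of length $s$. Averaging over $u$ gives
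$$
\mathcal P(B)\ge s\,e^{-C\sqrt\eta N^2}\mathcal P(G).
$$
The choice $s=N^{-3}$ bounds $\mathcal P[N_{x_N}=k]$ from below, and $s\to0$ bounds $\mathsf p_k(x_N)$. Use (24) and (25), then let $\eta\to0$ and $\varepsilon\to0$. This proves Theorem 1. ∎

**7. The trap cut at $x$.** From now on $V$ is a single well and $\beta=2$. Let $h=-\frac{\hbar^2}{2}\partial^2+V$, and let $h_D$ be $h$ with a Dirichlet condition at $x$. The levels of the left half-line decrease strictly with $x$, and those of the right half-line increase strictly. After moving $x$ by less than $\hbar$, which (7) allows, all levels $D_1<D_2<\cdots$ of $h_D$ are simple. Let $\chi_j$ be the normalized eigenfunctions.

If $\mathsf G$ is the kernel of $(h+1)^{-1}$, then
$$
(h+1)^{-1}=(h_D+1)^{-1}+|v\rangle\langle v|,\qquad v=\mathsf G(\cdot,x)/\sqrt{\mathsf G(x,x)}. \tag{26}
$$
Put $\zeta_j=1/(D_j+1)$ and $\omega_j=\langle v,\chi_j\rangle$, so that $\sum_j\omega_j^2\le1$. With suitable signs, Green's identity gives
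$$
\omega_j=\tfrac12\hbar^2\zeta_j|\chi_j'(x)|\sqrt{\mathsf G(x,x)}>0 .
$$
Also $\mathsf G(x,x)=\sup_f f(x)^2/\langle f,(h+1)f\rangle\asymp\hbar$.

**Lemma 6.** *Uniformly for bounded energies:*

*(i) The number of left or right levels below $E$ is $\hbar^{-1}n_\mp(E)+O(\hbar^{-1/2})$, respectively.*

*(ii) Distinct levels of the same half-line are at least $\hbar^C$ apart.*

*(iii) $\hbar\ln\omega_j=-S(D_j)+o(1)$.*

*Proof.* (i) Use Dirichlet–Neumann bracketing with cells of length $\sqrt\hbar$. Each of the $O(\hbar^{-1/2})$ relevant cells gives an error $O(1)$. The upper and lower Riemann sums of $\sqrt{(E-V)_+}$ differ by $O(\sqrt\hbar)$, because this function has bounded variation.

(ii) Let $y_1$ minimize $V$ on the closed half-line, and let $E>V(y_1)$. The part of the half-line where $V\le E$ is an interval $\mathcal A$. If $hu=Eu$, the quantity $\mathfrak e=\frac{\hbar^2}{2}u'^2+(E-V+\hbar^2)u^2$ satisfies $d\mathfrak e=2\hbar^2uu'dy-u^2dV$. Hence, on $\mathcal A$,
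$$
|d\ln\mathfrak e|\le\sqrt2\,dy+\frac{|dV|}{E-V+\hbar^2}.
$$
Since $V$ has at most two monotone pieces, $u^2+u'^2$ varies on $\mathcal A$ by a factor at most $\hbar^{-C}$.

Suppose $u$ satisfies the boundary condition at one end of the half-line. Between $\mathcal A$ and that end, $|u|$ is convex and decreases towards the end. At an infinite end it decays exponentially once $V>E+1$. Thus $\int u^2\le\hbar^{-C}(u^2+u'^2)(y_1)$, the integral running from $y_1$ to that end.

The $E$-derivative of the Prüfer angle of $u$ at $y_1$ is $\pm2\hbar^{-2}\int u^2/(u^2+u'^2)(y_1)$, with opposite signs for the two ends. The difference of the two angles changes by $\pi$ between consecutive levels. This gives (ii).

(iii) Take $E=D_j$. The preceding bounds show that $\chi_j^2+\chi_j'^2\ge\hbar^C$ on $\mathcal A$. The equation and Sobolev's inequality give the upper bound $\hbar^{-C}$. This settles the case $x\in\mathcal A$.

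Otherwise follow the solution with $u(x)=0$ and unit initial slope from $x$ to $\mathcal A$, differentiating in that direction. Both $u$ and $u'$ are nonnegative and nondecreasing, and they increase if the potential is increased. Where $2(V-E)$ equals a constant $\kappa^2$, the quantity $\kappa u+\hbar u'$ grows exactly at rate $\kappa/\hbar$. Comparison with step functions from above and below shows that $u+u'=\exp((S(E)+o(1))/\hbar)$ on reaching $\mathcal A$. Since $|\chi_j|=|\chi_j'(x)|u$ there, (iii) follows. ∎

Among three consecutive levels, two belong to the same half-line. So for $\hbar=1/(2l)$ we can choose $N\in\{2l,2l+1\}$ with
$$
\zeta_N-\zeta_{N+1}\ge N^{-C}. \tag{27}
$$
By Theorem 1 it suffices to compute the limit (7) along this sequence.

**8. The Coulomb gas.** By (26), the eigenvalues $e_i$ of $(h+1)^{-1}$ are the zeros of $1-\sum_j\omega_j^2/(\zeta-\zeta_j)$. They interlace, $1>e_1>\zeta_1>e_2>\zeta_2>\cdots$. The $i$th eigenvector has components proportional to $\omega_j/(e_i-\zeta_j)$. Moreover
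$$
1-\sum_j\frac{\omega_j^2}{\zeta-\zeta_j}=\prod_j\frac{\zeta-e_j}{\zeta-\zeta_j}. \tag{28}
$$
Indeed, both sides tend to one at infinity. In the upper half-plane, the argument of each is the bounded harmonic function with boundary value $\pi$ on $\bigcup_j(\zeta_j,e_j)$ and $0$ elsewhere.

The span of the $N$ occupied orbitals consists of the vectors with components $\omega_jr(\zeta_j)/\prod_{i\le N}(\zeta_j-e_i)$, where $r$ is a polynomial of degree less than $N$. Lagrange interpolation at $\zeta_1,\dots,\zeta_N$ and the residues of (28) show that this span is the graph of the matrix
$$
M_{ab}=\frac{\omega_a\kappa_a\,\omega_b\kappa_b}{\zeta_b-\zeta_a}\quad(b\le N<a),\qquad
\kappa_a=\prod_{i\le N}\frac{\zeta_i-\zeta_a}{e_i-\zeta_a},\qquad \kappa_b=\prod_{i>N}\frac{\zeta_b-\zeta_i}{\zeta_b-e_i}.
$$
By interlacing, the products can be bounded by telescoping ones:
$$
\zeta_N-\zeta_{N+1}\le\kappa_a\le1,\qquad1\le\kappa_b\le\frac1{\zeta_b-\zeta_N},\qquad
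\omega_b^2\kappa_b=\frac{\prod_{i\le N}|\zeta_b-e_i|}{\prod_{i\le N,\,i\ne b}|\zeta_b-\zeta_i|}\le1 .
$$
By (27) and Lemma 6, every $\ln\kappa_j$ is $O(\ln N)$, except that it is only $O(N)$ for $j=N-1,N$. Dropping the factors $\kappa_j$ therefore changes every minor of $M$ by a factor $e^{O(N\ln N)}$.

Expand the ground state in Slater determinants of the $\chi_j$. The one with particles at $A\subset\{a>N\}$ and holes at $B\subset\{b\le N\}$, where $|A|=|B|$, has probability
$$
(\det M_{A,B})^2/Z,\qquad Z=\sum_{A,B}(\det M_{A,B})^2=\det(1+M^TM).
$$
Without the factors $\kappa_j$ the matrix has Hilbert–Schmidt norm at most $N^C$. Hence $0\le\ln Z\le CN\ln N$.

In each of these Slater determinants, $N_x$ equals the number of occupied left levels. Let $k_0$ be the number of left levels among the first $N$, and put $d=k-k_0$. By Lemma 6, $D_N\to\mu$ and $d/N\to\delta$. If $\delta=0$, both sides of (9) vanish. By reflection we may assume $\delta>0$.

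Let $Z_d$ be the part of the sum $Z$ in which $A$ consists of $d$ left levels and $B$ of $d$ right levels. We claim that
$$
Z_d/Z\le\mathcal P[N_x=k]\le4^NZZ_d . \tag{29}
$$
The first inequality is clear. For the second, take $(A,B)$ contributing to $N_x=k$, and expand $\det M_{A,B}$ by Laplace's rule along its left columns. Each complementary minor has only right columns and at least $d$ left rows. Expand it along $d$ of these rows. This gives at most $4^N$ products of three minors, one of which is of the type counted by $Z_d$. Cauchy–Schwarz and summation over $(A,B)$ give the bound $4^NZ^2Z_d$. Dividing by $Z$ proves (29).

Cauchy's determinant formula now yields
$$
\mathcal P[N_x=k]=e^{O(N\ln N)}\sum_{A,B}\mathcal C(A,B)\prod_{j\in A\cup B}\omega_j^2,\qquad
\mathcal C=\frac{\prod_{a<a'}(\zeta_a-\zeta_{a'})^2\prod_{b<b'}(\zeta_b-\zeta_{b'})^2}{\prod_{a,b}(\zeta_b-\zeta_a)^2}, \tag{30}
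$$
where $a,a'\in A$, $b,b'\in B$, and the sum has the same range as $Z_d$.

**9. The continuum limit.** On measures of total mass zero with a logarithmic moment, $\Sigma$ is unchanged by the substitution $\zeta=1/(E+1)$. We work on $\zeta\in[0,1]$.

The infimum in (9) is unchanged if $p$ is allowed unbounded support, with finite energy in $\zeta$. To see this, take a compactly supported $p^\circ$ of mass $2$ obeying the upper constraint. Replace $p$ by $(1-t_l)1_{E\le l}\,p+t_lp^\circ$, with $t_l\to0$ chosen to restore the mass. The energies converge by monotone convergence.

By (3), $n_\pm$ is locally $\frac12$-Hölder. So by Lemma 6, an interval of length $\epsilon$ at bounded energy contains at most $C(N\sqrt\epsilon+\sqrt N)$ levels. At bounded energy, the points of $A\cup B$ are also $N^{-C}$ apart, by Lemma 6 and (27). The pairs at bounded energy and distance less than $\epsilon$ therefore contribute at most
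$$
C\sqrt\epsilon\,\ln(1/\epsilon)+o(1) \tag{31}
$$
in absolute value to $N^{-2}\ln\mathcal C$.

Given an admissible compactly supported pair $(p,q)$, choose $A$ and $B$ so that their counting measures, divided by $N$, converge to $p$ and $q$. This is possible by Lemma 6(i): select levels cell by cell in a fine partition, then adjust $o(N)$ of them to get $|A|=|B|=d$. By (31) and Lemma 6(iii), the corresponding term of (30) is
$$
\exp\Big(-2N^2\Big[\frac12\Sigma(p-q)+\int S\,d(p+q)+o(1)\Big]\Big). \tag{32}
$$
Thus $\psi$ is at most the infimum in (9).

Conversely, $\sum_j\omega_j^2e^{2S(D_j)/\hbar}\le e^{o(N)}$, because $S=0$ above $V(x)$. So the sum in (30) is at most $e^{o(N^2)}$ times the supremum of $\mathcal C(A,B)\prod_{j\in A\cup B}e^{-2S(D_j)/\hbar}$. Take near-maximizers, and a subsequence along which their rescaled counting measures converge on $[0,1]$ to $p$ and $q$. These satisfy the constraints away from $\zeta=0$.

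The $B$–$B$ and $A$–$B$ interactions converge, by (31). The $A$–$A$ interaction is upper semicontinuous, by truncation of the logarithm. If $p$ has infinite energy, in particular if it has an atom at $\zeta=0$, the limiting exponent is $-\infty$. Otherwise (32) is an upper bound. Together with (7), this proves (9).

**10. The case $c=1$.** Let $x<x_+$. The constraints force $q=1_{E\le\mu}\,dn_+$. Also $S=0$ on the support of any admissible $p$, since either $V(x)<\mu$ or $dn_-$ is carried by $[V(x),\infty)$.

In (15), $w(\mu)>L(\mu)/2$. So there is a unique $\Lambda>\mu$ with $w=L/2$, and it is the maximizer in (10). It is continuous and decreasing in $x$, and tends to $\mu$ as $x\uparrow x_+$. Define
$$
\tau=\int_{-\infty}^x\theta_{V(y)}\,dy-\nu=1_{[\mu,\Lambda]}\,dn_--q .
$$
By (14), the equation $w=L/2$ says that $\int d\tau/\sqrt{\Lambda-E}=0$.

For real $E,E'<\Lambda$, the Green function of $\mathbb C\setminus[\Lambda,\infty)$ is
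$$
g(E,E')=\ln\left|\frac{\sqrt{\Lambda-E}+\sqrt{\Lambda-E'}}{\sqrt{\Lambda-E}-\sqrt{\Lambda-E'}}\right| .
$$
Harmonic measure from $E'$ has density $\sqrt{\Lambda-E'}/(\pi(E-E')\sqrt{E-\Lambda})$ on the slit. Let $\sigma$ be $\tau$ minus its balayage onto the slit. Then $\sigma$ has mass zero. Its potential $U=-\ln|\cdot|*\sigma$ vanishes on the slit and equals $\int g\,d\tau$ to its left. For $E>\Lambda$, the density of $\sigma$ is
$$
\frac{\sqrt{E-\Lambda}}{\pi}\int\frac{d\tau(E')}{(E-E')\sqrt{\Lambda-E'}} .
$$
It is $O(E^{-3/2})$ at infinity. It is nonnegative, because $d\tau/\sqrt{\Lambda-E'}$ has mass zero and changes sign once, from negative to positive, while $1/(E-E')$ increases in $E'$. Dropping $-\nu$ from $\tau$ bounds the density by
$$
\int_{y<x,\ V(y)<\Lambda}\frac{dy}{\pi\sqrt{2(E-V(y))}}\le n_-'(E).
$$
Hence $p=\sigma+q$ is admissible in the extended sense of Step 9.

For $v<\Lambda$, the substitution $\sqrt{\Lambda-E'}=\sqrt{\Lambda-v}\cos t$ gives
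$$
\int g(E,E')\,d\theta_v(E')=\sqrt{2(\Lambda-E)}-\sqrt{2(v-E)_+}. \tag{33}
$$
Also $g(E,E')\ge2\sqrt{(\Lambda-E)/(\Lambda-E')}$ for $E'<E$. Therefore, on $[\mu,\Lambda]$,
$$
U(E)\le\sqrt{2(\Lambda-E)}\,(L-2w)=0 .
$$
Any competitor $p'$ satisfies $p'\le p$ on $[\mu,\Lambda]$, so $\Sigma(p'-q)-\Sigma(\sigma)\ge2\int U\,d(p'-p)\ge0$. We conclude that
$$
\psi(1,x)=\mathcal F(\Lambda,x)+\int S\,dq,\qquad\mathcal F=\frac12\iint g\,d\tau\,d\tau .
$$

Now regard $\Lambda$ and $x$ as independent variables. By (14) and (33),
$$
\begin{aligned}
\mathcal F={}&\frac14\iint_{y,y'<x}\big(\Lambda-\max(V(y),V(y'))\big)_+dy\,dy'+\frac12\iint g\,d\nu\,d\nu\\
&-\int_{-\infty}^xdy\int\Big(\sqrt{2(\Lambda-E)}-\sqrt{2(V(y)-E)_+}\Big)_+d\nu(E).
\end{aligned}
$$
This function is $C^1$ for $\Lambda>\mu$. Since $\partial_\Lambda g=((\Lambda-E)(\Lambda-E'))^{-1/2}$, we get $\partial_\Lambda\mathcal F=(L/2-w)^2$, which vanishes along the monotone curve $\Lambda(x)$. On that curve $V(x)<\Lambda$, and (14) and (33) give
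$$
\partial_x\mathcal F=-\Pi(x)-\int\sqrt{2(V(x)-E)_+}\,d\tau .
$$
For $x\ge y_0$, both the last integral and $\int S\,dq$ vanish. For $x<y_0$, we have $-\tau=q=\nu$ below $V(x)$, so the last term cancels the $x$-derivative of $\int S\,dq=\int S\,d\nu$. In both cases $\partial_x\psi(1,x)=-\Pi(x)$.

Finally, as $x\uparrow x_+$ the support of $\tau$ shrinks to $\mu$. Since $|\tau|\le dn$, we have $\mathcal F\to0$. Integrating in $x$ completes the proof of Theorem 2. ∎

*Conclusions –* The large deviation law for order statistics with $0<c<1$ does not require a random matrix representation. It holds in every continuous trap, and $\beta$ enters only through the speed. In a single well the rate function is the energy of particles and holes placed on the two sides of the Fermi level. The logarithm in (11) arises because these two charged regions touch.

We have not reduced the variational formula (6) for traps with several wells, where tunnelling between wells enters the weights in (30). We have also not proved (7) at $c=0,1$ when $\beta\ne2$ and the trap is not harmonic.
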